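# A Sharp Speed Limit for Recursive Regularization in Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursively regularized SARAH, proposed by Li and Giannakis (2019), minimizes a convex finite sum through strongly convex surrogates whose regularization weights decay to zero. This work determines how fast the weights may decay. Suppose they shrink by a factor $q$ per stage, and let $\rho_*$ be the contraction factor of SARAH with long inner loops. The worst-case factors per stage are then exactly $\max\{q^{-2},\rho_*\}$ for the squared gradient, $\max\{q^{-1},q\rho_*\}$ for the objective gap, and $\max\{1,q^2\rho_*\}$ for the squared distance to a minimizer. The lower bounds hold for SARAH itself on least squares. Under the original schedule, an output with $\mathbb E\|\nabla f\|^2\le\epsilon$ can cost $\Omega(1/\epsilon)$ and still have objective gap $\Omega(1/\ln\frac1\epsilon)$. A square-root schedule lowers the complexity to $\mathcal O(n\ln\frac1\epsilon+\frac1{\sqrt\epsilon})$ and the gap to $\mathcal O(\sqrt\epsilon)$. At a fixed normalized step size, no predetermined schedule has lower complexity.

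## 1 Introduction

Consider the convex finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i\in[n]}f_i(x),\tag{1}$$

with the goal of finding $x$ such that $\mathbb E\|\nabla f(x)\|^2\le\epsilon$. Variance reduction methods such as SVRG (Johnson and Zhang, 2013) and SARAH (Nguyen et al., 2017) converge linearly when $f$ is strongly convex. Otherwise, strong convexity can be supplied by a quadratic regularizer (Nesterov, 2012).

Li and Giannakis (2019) took this route to equip SARAH with the Barzilai–Borwein (BB) step sizes of Tan et al. (2016). With a single regularizer tuned to $\epsilon$, they obtain complexity $\mathcal O((n+\frac1{\sqrt\epsilon})\ln\frac1\epsilon)$. Their recursive variant "v2" recenters the regularizer after each stage, and multiplies its weight by the contraction factor $\rho$ of the inner solver. This variant needs no target accuracy and is the best performer in their convex test. Its guarantee, however, is only of order $1/\epsilon$.

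This raises the question addressed here: *how fast can the regularizer vanish, and what goes wrong when it vanishes faster?*

**Related work.** The recursive scheme is an inexact proximal point method (Rockafellar, 1976). Barré et al. (2020) survey inexactness criteria and compute worst cases over all errors that a criterion admits. Our bounds concern the random errors that SARAH actually makes.

Allen-Zhu and Hazan (2016) removed logarithmic factors with geometrically decreasing weights at a fixed center, while Allen-Zhu (2018) used increasing weights and moving centers. The idea that unbiased errors are much less harmful in proximal methods appears in Asi et al. (2021) and Carmon et al. (2022), who debias the proximal point by multilevel Monte Carlo. We use a related property that SARAH has without modification: the noise in its residual is a martingale.

Accelerated methods solve (1) with complexity $n+\sqrt n\,\epsilon^{-1/4}$ up to logarithms (Zhou et al., 2022). Our lower bounds are therefore limits of regularized SARAH, not of the oracle model. We know of no earlier lower bound for this scheme.

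The contributions are as follows.

- Weights proportional to $\rho^{s/2}$ make the squared gradient decay as $\rho^s$, just as the original weights $\rho^s$ do. This improves the $\epsilon$ dependence quadratically, with or without BB steps.
- A least squares example shows that the square root is the exact stability threshold. Combined with the upper bound, it gives the worst-case rates of every geometric schedule.
- The $1/\epsilon$ complexity of the original schedule is tight, and its objective gap can decay only logarithmically. The logarithmic factor for a single regularizer is tight as well.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $x^*$ is a minimizer of $f$, and $\tilde x_0$ is the initial point. We write $D:=\|\tilde x_0-x^*\|$ and $Q:=LD/\sqrt\epsilon$, and take $Q\ge16$.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

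**Assumption 2.** Every $f_i$ is convex, and $f$ has a minimizer.

Complexity is the number of evaluations of component gradients $\nabla f_i$.

### 2.2 Recap of Recursively Regularized SARAH

Stage $s=1,\dots,S$ has center $c=\tilde x_{s-1}$, weight $\mu=\mu_s\in(0,L]$, and surrogate

$$\tilde f_s(x)=f(x)+\frac{\mu}{2}\|x-c\|^2 .$$

The stage runs $K_s$ inner loops of SARAH on $\tilde f_s$. The first starts at $c$, each later one starts at the previous output, and the last output is $\tilde x_s$.

A loop started at $x_0$ computes $v_0=\nabla\tilde f_s(x_0)$ and iterates

$$x_{k}=x_{k-1}-\eta v_{k-1},\qquad v_k=(1-\eta\mu)v_{k-1}+\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_{k-1}),\tag{2}$$

with independent uniform indices $i_k$. It outputs $x_M$, where $M\in\{0,\dots,m_s\}$ is drawn independently. A loop costs $\Theta(n+m_s)$. This is variant v2 of Li and Giannakis (2019), and the case $S=1$ is their single-regularizer method.

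**Assumption 3.** The parameters are fixed in advance. For some $\gamma\in(0,1)$,

$$\eta_s=\frac{\gamma}{L+\gamma\mu_s},\qquad \tau_s:=m_s\eta_s\mu_s\ge6,\qquad \mathbb P(M<k)\le\frac{k}{m_s}\quad(k=0,1,\dots).$$

As $\gamma$ ranges over $(0,1)$, the step covers the original range $0<\eta_s<1/(L+\mu_s)$. Bounded $\tau_s$ corresponds to the original loop length $m_s=\Theta(L/\mu_s)$. The last condition admits both the last iterate and a uniformly chosen iterate.

Assumptions 1–3 hold throughout, unless stated otherwise. Define

$$\nu:=\frac{\gamma}{2-\gamma}\in(0,1).$$

Theorem 3 of Li and Giannakis (2019), specialized to a constant factor $\rho<1$, assumes that

$$\mathbb E\|\nabla\tilde f_s(\tilde x_s)\|^2\le\rho\,\mathbb E\|\nabla\tilde f_s(\tilde x_{s-1})\|^2\tag{3}$$

and sets $\mu_s=\mu_0\rho^s$. Its proof gives

$$\mathbb E\|\nabla f(\tilde x_S)\|^2\le\rho^S\big(\|\nabla f(\tilde x_0)\|^2+2\mu_0[f(\tilde x_0)-f(x^*)]\big).\tag{4}$$

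For $\mu_0=L$, the resulting complexity is $\mathcal O(n\ln Q+Q^2)$.

## 3 How Fast Can the Regularizer Vanish?

We begin with the intuition. Let $\xi_k=v_k-\nabla\tilde f_s(x_k)$ be the error of the gradient estimate. If a loop ran forever, $v_k$ would vanish, and the output would be the exact proximal point of the displaced center $c-\xi_\infty/\mu_s$.

After $K$ loops, this displacement has mean zero and variance at most $\nu^K\|\nabla f(c)\|^2/\mu_s^2$. With squared gradients decaying as $\nu^{Ks}$, it stays bounded only if $\mu_s$ decays no faster than $\nu^{Ks/2}$. The next two subsections make both directions rigorous.

### 3.1 SARAH with a Square-Root Schedule

**Theorem 1.** *Suppose that $\bar\rho_s:=\nu^{K_s}+24K_s^2/\tau_s<1$ for all $s$. Then stage $s$ satisfies (3) with factor $\bar\rho_s$. For any $\mu_0>0$, define*

$$W_S:=\Big(D^2+\frac{\|\nabla f(\tilde x_0)\|^2}{\mu_0^2}\Big)\prod_{s=1}^S\max\Big\{1,\ \bar\rho_s\frac{\mu_{s-1}^2}{\mu_s^2}\Big\}.$$

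*It holds that*

$$\mathbb E\|\nabla f(\tilde x_S)\|^2\le\mu_S^2W_S,\qquad \mathbb E[f(\tilde x_S)-f(x^*)]\le\frac{\mu_SW_S}{2},\qquad \mathbb E\|\tilde x_S-x^*\|^2\le W_S .$$

**Corollary 1.** *Fix $\gamma,K,\tau$ with $\bar\rho:=\nu^K+24K^2/\tau<1$. Choose $K_s=K$, $\mu_s=L\bar\rho^{\,s/2}$ and $m_s=\lceil\tau/(\eta_s\mu_s)\rceil$. Then for every $S$,*

$$\mathbb E\|\nabla f(\tilde x_S)\|^2\le2L^2D^2\bar\rho^{\,S},\qquad \mathbb E[f(\tilde x_S)-f(x^*)]\le LD^2\bar\rho^{\,S/2}.$$

*Accuracy $\epsilon$ is reached with complexity $\mathcal O(n\ln Q+Q)$, and the expected objective gap is then at most $D\sqrt\epsilon$.*

For example, $\gamma=\frac12$, $K=1$ and $\tau=144$ give $\mu_s=2^{-s/2}L$. The schedule uses neither $\epsilon$ nor $D$. Its complexity improves on both the $n\ln Q+Q^2$ of the original schedule and the $(n+Q)\ln Q$ of a single regularizer.

### 3.2 A Least Squares Lower Bound

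Fix integers $b\ge2$ and $N\ge1$, a number $\beta\in(0,\frac12]$, and $\alpha:=1-\beta$. On $\mathbb R^b\times\mathbb R^N$, take the $n=2bN$ losses

$$f_i(x)=\frac L2\langle w_i,x\rangle^2,\qquad w_i=\big(\sqrt\alpha\,e_j,\ \pm\sqrt\beta\,e_l\big),\quad j\in[b],\ l\in[N],\tag{5}$$

where $e_j,e_l$ are coordinate vectors. Start from $\tilde x_0=(De_1,0)$. The $w_i$ have unit norm, and $x^*=0$ is the unique minimizer.

The first block is well conditioned, and sampling noise keeps its gradient from decaying faster than about $\nu$ per loop in mean square. A fraction of order $\beta$ of that noise leaks into the second block. This block is nearly flat, so the leaked noise is magnified by $1/\mu_s$ in the iterate.

**Theorem 2.** *Consider any schedule, and let $T:=\sum_{s\le S}1/\mu_s$ and $J:=\sum_{s\le S}K_s$.*

*(i) For the scalar losses $f_i(x)=x^2/(2T)$ and $\tilde x_0=D$, one always has $\tilde x_S\ge D/e$.*

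*(ii) For any integer $b\ge2$, let $\beta=1/(2J)$ and*

$$B:=\frac{L^2D^2}{16b^2}\Big[\Big(1-\frac1b\Big)\nu\Big]^J\prod_{s=1}^S\Big(1+\frac{2b\mu_s}{L}\Big)^{-5K_s}.$$

*For every $N$, problem (5) has $\mathbb E\|\nabla f(\tilde x_S)\|^2\ge B$. If $\mu_S\le L/J$ and $N=\lceil7L\beta/\mu_S\rceil$, then also*

$$\mathbb E[f(\tilde x_S)-f(x^*)]\ge\frac{B}{168J\mu_S},\qquad \mathbb E\|\tilde x_S-x^*\|^2\ge\frac{B}{6J\mu_S^2}.$$

Theorems 1 and 2 match at the exponential scale. Below, "worst case" means the supremum over all $n$, $d$ and instances with the given $L$ and $D$.

**Theorem 3.** *Let $\mu_s=\mu_0q^{-s}$ with $q>1$ and $\mu_0\le L$. Let $K_s=K$ and $\rho_*:=\nu^K$. Suppose that $\bar\rho_s<1$ and that $\tau_s\to\infty$, however slowly. As $S\to\infty$, the $S$-th roots of the worst-case values converge to the following limits.*

| Quantity | $q\le\rho_*^{-1/2}$ | $q\ge\rho_*^{-1/2}$ |
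|---|---|---|
| $\mathbb E\lVert\nabla f(\tilde x_S)\rVert^2$ | $q^{-2}$ | $\rho_*$ |
| $\mathbb E[f(\tilde x_S)-f(x^*)]$ | $q^{-1}$ | $q\rho_*$ |
| $\mathbb E\lVert\tilde x_S-x^*\rVert^2$ | $1$ | $q^2\rho_*$ |

*If only $\tau_s\ge\tau$ is assumed in place of $\tau_s\to\infty$, the table still bounds the lower limits from below. With $\rho_*+24K^2/\tau$ in place of $\rho_*$, it bounds the upper limits from above.*

There are thus two thresholds. Beyond $q=\rho_*^{-1/2}$, faster decay lengthens the loops without improving the gradient rate, and the iterates can move exponentially far from the solution. Beyond $q=\rho_*^{-1}$, the worst-case objective gap grows exponentially even though the gradient converges linearly.

These effects also occur with high probability. With last-iterate output, take $R$ copies of (5), with components $\sum_{r\le R}f_{i_r}(x^r)$ indexed by $[n]^R$. Start each copy at $\tilde x_0/\sqrt R$. This preserves $L$ and $D$, and each of the three error measures becomes an average of $R$ independent copies of the original one. By the law of large numbers, the measures exceed half the bounds of Theorem 2(ii) with probability tending to one as $R\to\infty$.

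## 4 Consequences for the Existing Schemes

### 4.1 The Original Schedule

The choice $\mu_s=\mu_0\rho^s$ sits at the second threshold when $\rho$ is the true contraction factor. The next result examines this critical case on an instance that satisfies all the hypotheses behind (4).

**Theorem 4.** *Fix $\gamma,K,S$ and $\mu_0\le L$, and let $J=KS$. Use $K_s=K$, last-iterate output and $\tau_s\ge6/\gamma$. Set*

$$\rho:=\Big[\frac\nu2\Big(1+\frac1{2J}\Big)\Big]^K,\qquad\mu_s=\mu_0\rho^s .$$

*There is a least squares problem on which (3) holds at every stage $s\le S$ and, for an absolute constant $c_0>0$,*

$$\mathbb E\|\nabla f(\tilde x_s)\|^2\ge c_0L^2D^2\rho^s\quad(s\le S),$$

$$\mathbb E[f(\tilde x_S)-f(x^*)]\ge\frac{c_0L^2D^2}{J\mu_0},\qquad \mathbb E\|\tilde x_S-x^*\|^2\ge\frac{c_0L^2D^2}{J\mu_0^2\rho^{S}}.$$

Take $\mu_0=L$ and $\epsilon=2L^2D^2\rho^S$, so that (4) certifies accuracy $\epsilon$. The first bound shows that (4) is tight up to a constant. The last loop alone has length at least $L/\mu_S=Q^2/2$. Since $J=\mathcal O(\ln Q)$, the output satisfies

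$$\mathbb E[f(\tilde x_S)-f(x^*)]=\Omega\Big(\frac{LD^2}{\ln Q}\Big),\qquad \mathbb E\|\tilde x_S-x^*\|^2=\Omega\Big(\frac{D^2Q^2}{\ln Q}\Big).$$

Thus the original schedule does remove the plateau in the gradient norm, but a near-plateau can remain in the objective. If $\mu_0\le c_0L/J$, the expected final gap even exceeds the initial gap. By comparison, Corollary 1 gives a gap of at most $LD^2/Q$ at the same gradient accuracy.

### 4.2 Arbitrary Schedules and a Single Regularizer

**Corollary 2.** *Fix $\gamma$, and let $n$ be a multiple of $4$. Any parameters that satisfy Assumption 3 and guarantee accuracy $\epsilon$ on all instances have complexity $\Omega(n\ln Q+Q)$. If $S=1$, the complexity is $\Omega((n+Q)\ln Q)$.*

Corollary 1 is therefore optimal among these schedules, including those that know $\epsilon$ and $D$. A single regularizer cannot match it when $n=o(Q)$.

The constants here depend on $\gamma$. Step sizes that shrink with $n$ can reduce the number of full gradients, as Hannah et al. (2018) show in the strongly convex case.

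### 4.3 BB Step Sizes

The square-root schedule also helps BB-SARAH. In each stage, use the step of Assumption 3 for the first loop. For each later loop, use

$$\eta=\frac{\gamma\mu_s}{L+\gamma\mu_s}\cdot\frac{\|z-z'\|^2}{\langle z-z',\nabla\tilde f_s(z)-\nabla\tilde f_s(z')\rangle},$$

where $z,z'$ are the starting points of this loop and the previous one. If $z=z'$, keep the previous step.

Following Li et al. (2020), we adapt the loop length to the step. Specifically, draw $M$ from two consecutive integers so that $\mathbb E(1-\eta\mu_s)^M=e^{-2\tau}$, conditionally on $\eta$.

**Corollary 3.** *With $K,\tau,\mu_s$ as in Corollary 1, this BB version satisfies the same error bounds and has complexity $\mathcal O(n\ln Q+Q^2)$.*

The corresponding bound in Corollary 3 of Li and Giannakis (2019) is of order $1/\epsilon^2$, whereas this one is of order $1/\epsilon$. We do not claim that it is tight.

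## 5 Conclusions

The regularization weight in recursively regularized SARAH can safely decay as the square root of the accumulated contraction, and at no faster geometric rate. This schedule attains the best complexity available to the scheme. Faster schedules magnify sampling noise in flat directions, where the gradient norm does not reveal it. The lower bounds cover predetermined parameters; weights chosen from observed gradients remain to be studied.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. *NeurIPS*, 2016.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- M. Barré, A. Taylor, and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041, 2020.
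- Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.
- R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- B. Li and G. B. Giannakis. Adaptive step sizes in variance reduction via regularization. arXiv:1910.06532, 2019.
- B. Li, L. Wang, and G. B. Giannakis. Almost tune-free variance reduction. *ICML*, 2020.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov. How to make the gradients small. *Optima*, 88, 2012.
- L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14, 1976.
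- C. Tan, S. Ma, Y.-H. Dai, and Y. Qian. Barzilai-Borwein step size for stochastic gradient descent. *NeurIPS*, 2016.
- K. Zhou, L. Tian, A. M.-C. So, and J. Cheng. Practical schemes for finding near-stationary points of convex finite-sums. *AISTATS*, 2022.

## Appendix A. Facts about One Inner Loop

Expectations in this appendix are conditional on the history before the loop. We drop the stage index and extend (2) indefinitely for the analysis. Write

$$a:=1-\eta\mu,\qquad r:=\|v_0\|,\qquad g_k:=\nabla f(x_k),\qquad \xi_k:=v_k-\nabla\tilde f(x_k).$$

The first lemma adapts the variance bound of Nguyen et al. (2017), with the regularizer treated separately.

**Lemma 1.** *If $0<\eta\le\gamma/(L+\gamma\mu)$, then $\|v_k\|\le a^kr$. Moreover, $(\xi_k)$ is a martingale with $\xi_0=0$, and for $k\le l$,*

$$\mathbb E\|\xi_l-\xi_k\|^2\le\nu\,\mathbb E\big[\|v_k\|^2-\|v_l\|^2\big].$$

*Proof.* Let $\Delta_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_{k-1})$. Cocoercivity of smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives $\langle\Delta_k,-\eta v_{k-1}\rangle\ge\|\Delta_k\|^2/L$. The step size condition is equivalent to $\eta L\le\gamma a$. Hence

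$$\|v_k\|^2=\|av_{k-1}+\Delta_k\|^2\le a^2\|v_{k-1}\|^2-\|\Delta_k\|^2/\nu .$$

The increment $\xi_k-\xi_{k-1}$ equals $\Delta_k$ minus its conditional mean, so its second moment is at most $\mathbb E\|\Delta_k\|^2$. Summing these orthogonal increments proves the claim. ∎

Define $\zeta_l:=a^l+l(1-a)a^{l-1}$. This is the probability of at most one success in $l$ trials with success probability $1-a$, so it is nonincreasing in $l$. Also, $\sum_{l\ge0}\zeta_l=2/(1-a)$. Under Assumption 3, $M$ stochastically dominates a uniform element of $\{0,\dots,m-1\}$. Therefore

$$\bar a:=\mathbb Ea^M\le\mathbb E\zeta_M\le\frac{2}{m\eta\mu}=\frac2\tau=:\zeta.\tag{6}$$

**Lemma 2.** *Let $P(x):=\mu^2(\|x-x^*\|^2-\|c-x^*\|^2)$. Under the condition of Lemma 1 and $\mathbb E\zeta_M\le\zeta$:*

*(a) $\mu\|x_M-x_0\|\le r$;*

*(b) $\mathbb E\|\nabla\tilde f(x_M)\|^2\le(\nu+3\zeta)r^2$;*

*(c) $\mathbb EP(x_M)\le\bar aP(x_0)+(1-\bar a)r^2$;*

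*(d) $\mathbb E[P(x_M)+\|g_M\|^2]\le\bar aP(x_0)+(\nu+3\zeta)r^2+2\zeta(\mu\|x_0-c\|+2r)^2$.*

*Proof.* We work with $M=l$ fixed, and average over $M$ at the end.

Part (a) follows from $\mu\eta\sum_k\|v_k\|\le r$. For (b), apply Minkowski's inequality to $\nabla\tilde f(x_l)=v_l-\xi_l$. This gives the bound $(a^l+\sqrt\nu)^2r^2\le(\nu+3a^l)r^2$.

Next, put $y_k:=g_k-v_k=-\mu(x_k-c)-\xi_k$. Expanding squares gives

$$2\mu\langle v_k,x_k-x^*\rangle=2\mu\langle g_k,x_k-x^*\rangle+P(x_k)+\|y_k\|^2-\|\xi_k\|^2+2\mu\langle\xi_k,c-x^*\rangle .$$

The first term on the right is nonnegative by convexity. The last has mean zero by Lemma 1. Since

$$P(x_{k+1})=P(x_k)-2\mu(1-a)\langle v_k,x_k-x^*\rangle+(1-a)^2\|v_k\|^2,$$

unrolling the recursion yields

$$\mathbb EP(x_l)\le a^lP(x_0)+\sum_{k<l}(1-a)a^{l-1-k}\,\mathbb E\big[\|\xi_k\|^2+\|v_k\|^2-\|y_k\|^2\big].\tag{7}$$

The weights in (7) sum to $1-a^l$, and $\mathbb E[\|\xi_k\|^2+\|v_k\|^2]\le r^2$ by Lemma 1. This proves (c).

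For (d), observe that for $k\le l$,

$$g_l-y_k=\Big[v_l+(1-a)\sum_{j=k}^{l-1}v_j\Big]-(\xi_l-\xi_k).$$

The bracket has norm at most $a^kr$, so $(\mathbb E\|g_l-y_k\|^2)^{1/2}\le2a^kr$. With $G^2:=\mathbb E\|g_l\|^2$, it follows that

$$\mathbb E\|y_k\|^2\ge G^2-4a^krG\ge G^2-2a^k(G^2+r^2),\qquad G\le\|y_0\|+2r .$$

Insert the first bound into (7), together with $\mathbb E\|\xi_k\|^2\le\nu r^2$ and $\|v_k\|^2\le a^kr^2$. The weighted sum of the $a^k$ equals $\zeta_l-a^l$. Hence

$$\mathbb EP(x_l)+G^2\le a^lP(x_0)+(\nu+3\zeta_l)r^2+2\zeta_lG^2 .$$

Bounding the last $G$ by $\|y_0\|+2r=\mu\|x_0-c\|+2r$ proves (d). ∎

## Appendix B. Missing Proofs

### B.1 Proof of Theorem 1

Fix a stage and condition on the history before it. Let $z_0=c$, let $z_1,\dots,z_K$ be the loop outputs, and let $r_j=\|\nabla\tilde f(z_j)\|$. In particular, $r_0=\|\nabla f(c)\|$.

The hypothesis gives $12K^2\zeta<1-\nu^K\le K(1-\nu)$, so $\nu+3\zeta\le1$. By Lemma 2(b),

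$$\mathbb Er_j^2\le(\nu+3\zeta)^jr_0^2\le r_0^2.$$

Since $(\nu+3\zeta)^K\le\nu^K+3K\zeta$, this proves (3) with factor $\bar\rho_s$.

Because $P(z_0)=0$ and $\bar a$ is deterministic, Lemma 2(c) gives $\mathbb EP(z_j)\le r_0^2$ by induction. Lemma 2(a) and Minkowski's inequality give

$$\mathbb E(\mu\|z_{K-1}-c\|+2r_{K-1})^2\le(K+1)^2r_0^2 .$$

Applying Lemma 2(d) to the last loop, we obtain

$$\mathbb E[P(z_K)+\|\nabla f(z_K)\|^2]\le\big[\nu^K+(1+3K+2(K+1)^2)\zeta\big]r_0^2\le(\nu^K+12K^2\zeta)r_0^2 .$$

Divide by $\mu_s^2$ and take total expectations:

$$\mathbb E\Big[\|\tilde x_s-x^*\|^2+\frac{\|\nabla f(\tilde x_s)\|^2}{\mu_s^2}\Big]\le\mathbb E\Big[\|\tilde x_{s-1}-x^*\|^2+\bar\rho_s\frac{\|\nabla f(\tilde x_{s-1})\|^2}{\mu_s^2}\Big].$$

By induction, the left side is at most $W_s$. This proves the gradient and distance bounds. The objective bound follows from

$$f(x)-f(x^*)\le\langle\nabla f(x),x-x^*\rangle\le\frac{\mu_S}{2}\Big(\|x-x^*\|^2+\frac{\|\nabla f(x)\|^2}{\mu_S^2}\Big).\qquad∎$$

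### B.2 Proof of Theorem 2

**Part (i).** Let $\lambda=1/T\le L$. With identical components, SARAH is gradient descent. Since $\eta_s(\lambda+\mu_s)<1$, the iterates of stage $s$ stay between $\tilde x_{s-1}$ and the surrogate minimizer $\tilde x_{s-1}/(1+\lambda/\mu_s)$. Thus $\tilde x_S\ge De^{-\lambda T}=D/e$.

**Part (ii).** Write $H_i=Lw_iw_i^\top$. The cross terms cancel on averaging, so the Hessian of $f$ is

$$H=\operatorname{diag}(\lambda_1I_b,\lambda_2I_N),\qquad\lambda_1=L\alpha/b,\qquad\lambda_2=L\beta/N .$$

A superscript $(p)$ denotes block $p\in\{1,2\}$.

*Step 1: noise in one loop.* Condition on the history before the loop. Put

$$A=I-\eta(H+\mu I),\qquad u_p=\eta(\lambda_p+\mu)\in(0,1),\qquad A_p=1-u_p,\qquad\chi_p=\frac{\lambda_p}{\lambda_p+\mu}.$$

Recursion (2) reads $v_k=Av_{k-1}+\delta_k$. Here $\delta_k=-\eta(H_{i_k}-H)v_{k-1}$ are the martingale increments of $\xi_k$. Consequently,

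$$\nabla\tilde f(x_l)=v_l-\xi_l=A^lv_0-\sum_{k=1}^l(I-A^{l-k})\delta_k.\tag{8}$$

Given $v_{k-1}=v$, direct calculation from (5) gives

$$\mathbb E\|\delta_k^{(1)}\|^2=\eta^2\big(L\alpha\,v^\top Hv-\lambda_1^2\|v^{(1)}\|^2\big),\qquad \mathbb E\|\delta_k^{(2)}\|^2=\eta^2\big(L\beta\,v^\top Hv-\lambda_2^2\|v^{(2)}\|^2\big).\tag{9}$$

Let $\sigma:=\eta^2\lambda_1(L\alpha-\lambda_1)$. Since $\lambda_2\le L\beta$, the two quantities in (9) are at least $\sigma\|v^{(1)}\|^2$ and $\beta\sigma\|v^{(1)}\|^2$, respectively.

Set $\theta:=A_1^2+\sigma$ and $V:=\|v_0^{(1)}\|^2$. Orthogonality gives $\mathbb E\|v_k^{(1)}\|^2\ge\theta^kV$. Therefore

$$\mathbb E\|\delta_k^{(1)}\|^2\ge\sigma\theta^{k-1}V,\qquad\mathbb E\|\delta_k^{(2)}\|^2\ge\beta\sigma\theta^{k-1}V.\tag{10}$$

*Step 2: two estimates involving $\theta$.* From $\sigma\le u_1\eta(L-\lambda_1)$ we get

$$1-\theta\ge u_1\big(2-\eta(L+\mu)\big)\ge u_1 .$$

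Substituting $\eta=\gamma/(L+\gamma\mu)$, and using $2-\gamma\alpha\ge1$, also gives

$$\frac{\sigma}{1-\theta}=\frac{\gamma\alpha(1-1/b)}{2-\gamma\alpha+2\mu/\lambda_1+\gamma\mu^2/(L\lambda_1)}\ge\nu_1\chi_1^2,\qquad\nu_1:=\Big(1-\frac1b\Big)\frac{\gamma\alpha}{2-\gamma\alpha}.\tag{11}$$

*Step 3: finite loop length.* Let $Y,Z,Z'$ be geometric variables on $\{1,2,\dots\}$ with success probabilities $1-\theta,u_p,u_p$, independent of each other and of $M$. By Assumption 3,

$$\mathbb E\sum_{k=1}^M(1-\theta)\theta^{k-1}(1-A_p^{M-k})^2=\mathbb P\big(Y+\max\{Z,Z'\}\le M\big)\ge1-\frac1m\Big(\frac1{u_1}+\frac2{u_p}\Big).$$

Note that $mu_p=\tau/(1-\chi_p)$ and $\tau\ge6$. The right side is therefore at least $\chi_1$ for $p=1$, and at least $\frac12$ for $p=2$.

Let $X_p$ be the total variance of $x_M^{(p)}$ given $M$, averaged over $M$. We have $x_l=(H+\mu I)^{-1}(\nabla\tilde f(x_l)+\mu c)$. Combining (8), (10) and (11) yields

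$$\lambda_1^2X_1\ge\nu_1\chi_1^5V,\qquad X_2\ge\frac{\beta\,\nu_1\chi_1^2V}{2(\lambda_2+\mu)^2}.\tag{12}$$

*Step 4: chaining the loops.* If the next loop begins a new stage, the first block of its initial gradient is $\lambda_1x_M^{(1)}$. Otherwise it is $(\lambda_1+\mu)x_M^{(1)}-\mu c^{(1)}$. In both cases its second moment is at least $\lambda_1^2X_1$.

The very first loop has $V=\lambda_1^2D^2$. Iterating (12) over all $J$ loops gives

$$\mathbb E\|\nabla f(\tilde x_S)\|^2\ge B':=\lambda_1^2D^2\nu_1^J\prod_{s=1}^S\Big(1+\frac{\mu_s}{\lambda_1}\Big)^{-5K_s},\qquad \mathbb E\|\tilde x_S^{(2)}\|^2\ge\frac{\beta B'}{2(\lambda_2+\mu_S)^2}.\tag{13}$$

Since $2-\gamma\alpha\le(2-\gamma)(1+\beta)\le(2-\gamma)/\alpha$, we have $\nu_1\ge\alpha^2(1-1/b)\nu$. Also $\alpha^{2J}\ge\frac14$ and $\lambda_1\ge L/(2b)$. Hence $B'\ge B$.

Finally, the stated conditions on $\mu_S$ and $N$ give $\mu_S/14\le\lambda_2\le\mu_S/7$. Thus (13) yields $\mathbb E\|\tilde x_S^{(2)}\|^2\ge B/(6J\mu_S^2)$. The objective bound follows from $f(x)\ge\frac{\lambda_2}{2}\|x^{(2)}\|^2$. ∎

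### B.3 Proof of Theorem 3

Since $\bar\rho_s\to\rho_*$, we have $W_S^{1/S}\to\max\{1,q^2\rho_*\}$. Theorem 1 then gives all three upper bounds. If only $\tau_s\ge\tau$, use $\bar\rho_s\le\rho_*+24K^2/\tau$ instead.

For the lower bounds, $T=\Theta(q^S)$, so Theorem 2(i) gives the factors $q^{-2}$, $q^{-1}$ and $1$.

In Theorem 2(ii), fix $b$. The product in $B$ stays bounded away from zero because $\sum_s\mu_s<\infty$. Also, $\mu_S\le L/J$ for large $S$. Hence $B^{1/S}\to(1-1/b)^K\rho_*$. Letting $b\to\infty$ gives the factors $\rho_*$, $q\rho_*$ and $q^2\rho_*$. ∎

### B.4 Proof of Theorem 4

Use (5) with $b=2$, $\beta=1/(2J)$ and $N=\lceil7L\beta/\mu_S\rceil$. Put

$$\rho_1:=\rho^{1/K}=\nu\Big(1-\frac{\lambda_1}{L}\Big)\in\Big[\frac\gamma4,\frac34\Big].$$

We first show that every loop contracts the expected squared surrogate gradient by the factor $\rho_1$, which implies (3). In the notation of B.2, define

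$$U_p:=(1-A_p^2)\sum_{k<m}\mathbb E\|v_k^{(p)}\|^2,\qquad t_p:=\frac{\eta^2\lambda_p(L-\lambda_p)}{1-A_p^2}=\frac{\chi_p(L-\lambda_p)}{2L/\gamma+\mu-\lambda_p}.$$

Adding the two identities in (9) gives $\sum_{k=1}^m\mathbb E\|\delta_k\|^2=\sum_pt_pU_p$. Telescoping $\mathbb E\|v_k\|^2$ then gives

$$\sum_p(1-t_p)U_p\le\|v_0\|^2.$$

Moreover, $\mathbb E\|v_k^{(p)}\|^2\ge A_p^{2k}\|v_0^{(p)}\|^2$, so $U_p\ge(1-A_p^{2m})\|v_0^{(p)}\|^2$. We also have

$$\frac{A_p^{2m}}{1-A_p^{2m}}\le\frac1{2mu_p}=\frac{1-\chi_p}{2\tau}.$$

Hence (8) implies

$$\mathbb E\|\nabla\tilde f(x_m)\|^2\le\sum_p\Big(t_p+\frac{1-\chi_p}{2\tau}\Big)U_p .$$

It therefore suffices to verify, for $p=1,2$, that

$$(1+\rho_1)t_p+\frac{1-\chi_p}{2\tau}\le\rho_1 .$$

- For $p=1$, dropping $\mu$ from the last denominator in $t_1$ gives $t_1\le\chi_1\rho_1/(1+\rho_1)$. The inequality follows because $1/(2\tau)\le\gamma/12\le\rho_1$.
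- For $p=2$, the bound $\lambda_2\le\mu_S/7\le\mu/7$ gives $\chi_2\le\frac18$ and $t_2\le\gamma/16$. The left side is then at most $\gamma/8+\gamma/12\le\rho_1$.

This proves (3). For the lower bounds, note that

$$\mu_S\le L\sqrt e\,2^{-J}\le \frac LJ,\qquad K\sum_{s}\mu_s\le\mu_0\sum_{j\ge1}\rho_1^j\le3L,\qquad \Big(\frac\nu2\Big)^J\ge e^{-1/2}\rho^S .$$

Thus $B\ge e^{-61}L^2D^2\rho^S/64$, and Theorem 2(ii) gives the three bounds at stage $S$. Stopping the chain in (13) after $Ks$ loops gives the gradient bound for $s<S$ in the same way. ∎

### B.5 Proofs of the Corollaries

**Corollary 1.** Take $\mu_0=L$ in Theorem 1. Every factor in the product equals $1$, and $\|\nabla f(\tilde x_0)\|\le LD$, so $W_S\le2D^2$. This gives the error bounds.

The first $S$ with $2L^2D^2\bar\rho^{\,S}\le\epsilon$ satisfies $S=\mathcal O(\ln Q)$ and $L/\mu_S=\mathcal O(Q)$. The loop lengths $m_s=\mathcal O(L/\mu_s)$ sum geometrically to $\mathcal O(Q)$. ∎

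**Corollary 2.** Theorem 2(i) forces $T\ge D/(e\sqrt\epsilon)$. Since $m_s\ge6L/\mu_s$, this gives $\sum_sm_s\ge6Q/e$.

Next apply Theorem 2(ii) with $b=2$ and $N=n/4$. As $\mu_s\le L$, it gives $\epsilon\ge\frac{L^2D^2}{64}(\nu/6250)^J$, so $J=\Omega(\ln Q)$.

The complexity is of order $\sum_sK_s(n+m_s)$. This is at least $nJ+\sum_sm_s$ in general, and equals $J(n+m_1)$ when $S=1$. ∎

**Corollary 3.** The secant ratio of $\tilde f_s$ lies in $[1/(L+\mu_s),1/\mu_s]$. Hence $\eta\le\gamma/(L+\gamma\mu_s)$, $a\ge\frac12$, and $1/(\eta\mu_s)=\mathcal O(L^2/\mu_s^2)$.

The index $M$ is supported on $\{l,l+1\}$ with $l=\lfloor2\tau/\ln(1/a)\rfloor$. Since $\ln(1/a)\le2(1-a)$,

$$\mathbb E\zeta_M\le\zeta_l\le\frac{2}{(l+1)(1-a)}\le\frac2\tau .$$

The proof of Theorem 1 uses only the step size bound, this estimate, and the fact that $\bar a$ is deterministic. Here $\bar a=e^{-2\tau}$, so that proof applies unchanged. Each loop has length $\mathcal O(L^2/\mu_s^2)$, and these lengths sum to $\mathcal O(Q^2)$. ∎
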